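# Regret Lower Bound under Stochastic Transitivity in Dueling Bandit Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Komiyama et al. (2015) found the optimal coefficient of $\log T$ for $K$-armed dueling bandits with a Condorcet winner, and proved that knowledge of a total order does not reduce it. We determine how far this result extends to stronger assumptions. Under strong stochastic transitivity, we derive a lower bound given by a linear program with $K-1$ constraints. For gaps in a fixed range its value is $\Theta(K)$, and we prove that it is tight up to $O(K^{2/3})$. The exponent $2/3$ cannot be improved. We then classify transitivity assumptions by how much they can improve on their RMED algorithm. Moderate transitivity gives no improvement, whereas strong or relaxed transitivity can give an unbounded one. Under strong transitivity with the triangle inequality, we find the exact largest improvement factor, which tends to $2$ for small gaps.

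## 1. Introduction

In a bandit problem the learner pays for information with regret, and the price depends on what it knows beforehand. In the dueling bandit problem (Yue et al., 2012), each round is a noisy comparison of two arms. Prior knowledge usually takes the form of a transitivity assumption on the comparison probabilities.

Komiyama et al. (2015) solved the problem asymptotically under the assumption that one arm, the Condorcet winner, beats all the others. They also showed that their lower bound, attained by the RMED family of algorithms, survives when the arms are known to be totally ordered. Their proof moves a suboptimal arm to the top of the order with vanishing margins. This operation can break strong stochastic transitivity, so it leaves open the optimal regret in the models where dueling bandits were first studied.

**Related work:** Yue et al. (2012) assumed strong transitivity and a triangle inequality, and proved a worst-case lower bound of order $K\log T$ divided by the gap. Yue and Joachims (2011) relaxed the transitivity assumption, and Ailon et al. (2014) studied preferences generated by utilities. Bengs et al. (2021) survey these models. Under the Condorcet assumption alone, Saha and Gaillard (2022) obtained finite-time regret $O(\sum_i\Delta_i^{-1}\log T)$, and Saad et al. (2026) studied the complexity of identifying the winner.

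For a general model, the optimal coefficient is the value of a semi-infinite program (Graves and Lai, 1997; Combes et al., 2017; Dong and Ma, 2023). Under transitivity its constraints range over all orderings of the arms. To our knowledge, its value for these models has not been determined before.

Comparing two arms through a third is a known idea (Jamieson et al., 2015; Zimmert and Seldin, 2018; see also Saad et al., 2023). Questions like ours have been studied for sample complexity. Falahatgar et al. (2018) compared transitivity assumptions in the worst case, and Heckel et al. (2019) showed that parametric assumptions help active ranking by at most logarithmic factors. Our results concern the leading constant of the regret.

**Contribution:**

- **The regret lower bound:** Under strong transitivity, a fractional edge cover program gives the optimal coefficient up to a factor $1+O(K^{-1/3})$ for gaps in a fixed range. This rate is sharp. The same program applies when the learner knows a parametric link, and when it knows only that the winner does best against every opponent.
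- **The range of validity of the Condorcet bound:** For a general family of transitivity assumptions, we give a necessary and sufficient condition for the bound of Komiyama et al. to remain valid. When the condition fails, the bound fails by an unbounded factor.
- **The exact room for improvement:** In the model of Yue et al., RMED can be improved by a factor tending to $2$ for small gaps, and by no more. The factor is below $2.39$ if all probabilities lie in $(0.1,0.9)$.

## 2. Problem Setup

A preference matrix $M=\{\mu_{ij}\}$ on $K\ge3$ arms has entries in $(0,1)$ with $\mu_{ij}+\mu_{ji}=1$. Drawing the pair $(i,j)$ reveals an independent Bernoulli outcome with mean $\mu_{ij}$. Write $\Delta_{ij}=\mu_{ij}-1/2$.

Every matrix in a model has a Condorcet winner. We label the winner of the true matrix as arm $1$, and call $\Delta_i=\Delta_{1i}$, $i\ne1$, the *winner gaps*. Set $\Delta_1=0$. Drawing $(i,j)$ costs $r_{ij}=(\Delta_i+\Delta_j)/2$, and $R(T)$ is the total cost of $T$ rounds. An algorithm is *strongly consistent* for a model $\mathcal M$ if $\mathbb E[R(T)]=o(T^a)$ for all $a>0$ and all $M\in\mathcal M$.

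Let $d$ be the Bernoulli KL divergence, and put
$$D(u,v)=d(\tfrac12+u,\tfrac12+v),\qquad \varphi(u)=D(u,0).$$
Appendix E lists the properties of these functions that we use. The index $e$ ranges over unordered pairs of distinct arms. For two matrices, $d(M_e,Q_e)$ does not depend on the orientation of $e$.

The constant of Komiyama et al. is
$$C(M)=\sum_{i\ne1}\ \min_{j:\,\mu_{ij}<1/2}\frac{\Delta_i+\Delta_j}{2d(\mu_{ij},1/2)}.$$

A *transitivity function* is a symmetric function $f$ on $[0,1/2]^2$ with $f(0,0)=0$ that is nondecreasing and $1$-Lipschitz in each argument. In particular, $f(u,v)\le u+v$. The model $\mathcal M_f$ consists of the matrices for which $i\succ j\Leftrightarrow\Delta_{ij}>0$ is a strict total order and
$$\Delta_{ik}\ge f(\Delta_{ij},\Delta_{jk})\qquad\text{whenever } i\succ j\succ k.$$
The model $\mathcal M_f^{\triangle}$ also imposes the *triangle inequality* $\Delta_{ik}\le\Delta_{ij}+\Delta_{jk}$ on these triples.

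The choices $f=0$, $\min$, $\max/\gamma$ with $\gamma>1$, and $\max$ give total order, moderate, relaxed and strong transitivity. The model of Yue et al. is $\mathcal M_{\max}^{\triangle}$.

For a strongly transitive matrix we label the arms $1\succ2\succ\dots\succ K$. Its rows are then ordered:
$$\mu_{ik}\ge\mu_{jk}\qquad\text{for all } i<j \text{ and all } k. \tag{1}$$
Hence every minimum in $C(M)$ is attained at $j=1$, and
$$C(M)=\sum_{i\ne1}c_i,\qquad c_i=\frac{\Delta_i}{2\varphi(\Delta_i)}\le\frac1{4\Delta_i}.$$
This is the coefficient attained by RMED1.

### 2.1 The optimal coefficient of a model

Let $\mathrm{Alt}$ be the set of matrices in $\mathcal M$ whose winner is not arm $1$. Define
$$G_{\mathcal M}(M)=\inf\Big\{\sum_e r_ex_e:\ x\ge0,\ \ \sum_e x_e\,d(M_e,Q_e)\ge1\ \text{ for all }Q\in\mathrm{Alt}\Big\}. \tag{2}$$
The allocation behind $C(M)$ is always feasible, so $G_{\mathcal M}(M)\le C(M)$.

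**Proposition 1.** *For any model $\mathcal M$ and any $M\in\mathcal M$, every strongly consistent algorithm satisfies*
$$\liminf_{T\to\infty}\frac{\mathbb E[R(T)]}{\log T}\ge G_{\mathcal M}(M).$$
*There is an algorithm, not requiring $T$, for which this ratio converges to $G_{\mathcal M}(M)$ at every $M\in\mathcal M$.*

This is the Graves–Lai principle, and we do not claim it as new. Appendix A gives a proof that needs no regularity of $\mathcal M$.

We will bound $G_{\mathcal M}$ from below by weak duality. Suppose that the preference matrices $Q^i$ are limits of matrices in $\mathrm{Alt}$, and that *prices* $y_i\ge0$ satisfy
$$\sum_i y_i\,d(M_e,Q^i_e)\le r_e\qquad\text{for all } e. \tag{3}$$
Multiplying by a feasible $x_e$ and summing over $e$ gives $G_{\mathcal M}(M)\ge\sum_iy_i$.

## 3. Regret Bounds under Transitivity

We first give the lower bound for strongly transitive matrices and state its tightness. We then compare the optimal coefficient with that of RMED.

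### 3.1 Referees and the lower bound

Let $\mathcal M_{\rm d}$ be the model in which the Condorcet winner $w$ satisfies $\mu_{wk}\ge\mu_{jk}$ for all $j,k$. This is a non-strict form of the identifiability assumption of Zimmert and Seldin (2018). By (1), it contains $\mathcal M_{\max}$.

In this model arm $i$ can be eliminated by showing that it does worse than arm $1$ against a *referee* $k$. If $\mu_{1k}$ were known, each draw of $(i,k)$ would supply evidence
$$d_{ik}=d(\mu_{ik},\mu_{1k})=D(\Delta_{ik},\Delta_k)$$
against $i$. The same draw would supply evidence $d_{ki}$ against $k$. This suggests the linear program
$$L(M)=\min\Big\{\sum_e r_ex_e:\ x\ge0,\ \ \sum_{k\ne i}x_{ik}d_{ik}\ge1\ \text{ for all } i\ne1\Big\}. \tag{4}$$
Its dual maximizes $\sum_{i\ne1}y_i$ subject to
$$0\le y_i\le c_i,\qquad X_{ik}(y):=y_id_{ik}+y_kd_{ki}-r_{ik}\le0\quad(i,k\ne1,\ i\ne k), \tag{5}$$
where $c_i=\Delta_i/(2\varphi(\Delta_i))$ as above.

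For $i\ne1$, the *clone* $M^{(i)}$ is obtained by replacing $\mu_{ik}$ with $\mu_{1k}$ for all $k\ne i$. A model is *closed under cloning* if every such clone of each of its members is a limit of members with winner $i$.

The models $\mathcal M_{\rm d}$, $\mathcal M_f$ and $\mathcal M_f^\triangle$ have this property. To see it, give arm $i$ the gaps $\Delta_k+\varepsilon$. Its row then dominates in $\mathcal M_{\rm d}$. In the other two models, for $j\succ k$ we have
$$f(\Delta_j+\varepsilon,\Delta_{jk})\le f(\Delta_j,\Delta_{jk})+\varepsilon\le\Delta_k+\varepsilon,$$
and the triangle inequality is also preserved.

Utility models $\mu_{ij}=\sigma(\theta_i-\theta_j)$ with $\theta\in\mathbb R^K$ and a continuous, strictly increasing link are closed under cloning too. There, cloning is the usual change of measure of Lai and Robbins (1985).

**Theorem 2 (The regret lower bound).** *If $\mathcal M$ is closed under cloning, then $G_{\mathcal M}(M)\ge L(M)$ for every $M\in\mathcal M$.*

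*Proof.* By continuity, the constraint in (2) also holds for $Q=M^{(i)}$. That is the $i$-th constraint in (4). ∎

Program (4) ignores the cost of learning $\mu_{1k}$ to the required confidence. This cost is itself of order $\log T$, and a solution of (4) may use $\Theta(K)$ different referees. Our main theorem shows that the cost can nevertheless be made negligible when there are many arms.

**Theorem 3 (Tightness).** *Let $\mathcal M\subset\mathcal M_{\rm d}$ be closed under cloning. Let $M\in\mathcal M$ be strongly transitive, with winner gaps in $[\delta,\bar\Delta]\subset(0,1/2)$.*

*(i) With implied constants depending only on $\delta$ and $\bar\Delta$, we have $L(M)=\Theta(K)$ and*
$$L(M)\le G_{\mathcal M}(M)\le L(M)+O(K^{2/3}).$$

*(ii) Regardless of $K$ and $\delta$, we have $G_{\mathcal M}(M)\le4L(M)/(1-4\bar\Delta^2)$.*

*(iii) The exponent in (i) is optimal. For infinitely many $K$, there is $M\in\mathcal M_{\max}$ with winner gaps in $[0.01,0.3]$ and $G_{\mathcal M_{\max}}(M)\ge L(M)+\Omega(K^{2/3})$.*

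Part (i) is a counterpart of the statement that a total order adds nothing to the Condorcet assumption. For example, on a Bradley–Terry matrix with distinct utilities, a learner who knows the link gains only a factor $1+O(K^{-1/3})$ over one who knows only that $M\in\mathcal M_{\rm d}$.

Referees already help with three arms. Take Example 1 of Komiyama et al. with $q=0.7$, so that $\mu_{12}=\mu_{13}=\mu_{23}=0.7$. Then $C(M)\approx2.43$ and $L(M)\approx1.81$. The allocation $x_{12}=12.2$, $x_{23}=4.1$, $x_{13}=0$ is feasible under strong transitivity, because
$$12.2\,d(0.7,0.5)>1,\qquad \min_t\{12.2\,d(0.7,t)+4.1\,d(0.3,t)\}>1.$$
It costs $2.04$, and it puts no weight on comparing arm $3$ with the winner.

### 3.2 Gap between the constant of RMED and the optimal coefficient

Whether the constant $C(M)$ remains a lower bound depends only on the function $f(0,\cdot)$.

**Theorem 4 (Classification).** *Let $f$ be a transitivity function.*

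*(i) If $f(0,v)=0$ for all $v$, then $G_{\mathcal M_f}(M)=C(M)$ for all $M\in\mathcal M_f$. Otherwise $C/G_{\mathcal M_f}$ is unbounded.*

*(ii) If $f(0,v)=v$ for all $v$, then $C(M)/G_{\mathcal M_f^\triangle}(M)\le2/(1-4\bar\Delta^2)$ for all $M\in\mathcal M_f^\triangle$ with winner gaps at most $\bar\Delta$. Otherwise $C/G_{\mathcal M_f^\triangle}$ is unbounded.*

*Both unbounded cases occur for every fixed $K\ge3$, along matrices whose entries stay away from $0$ and $1$. On these matrices the optimal coefficient stays bounded while the smallest winner gap tends to zero.*

The condition $f(0,v)=v$ is equivalent to $f\ge\max$. Under it we can find the largest ratio exactly. Define
$$\Psi(a,g,b)=\frac1{a+b}\left(\frac{a\,D(g,b)}{\varphi(a)}+\frac{b\,D(-g,a)}{\varphi(b)}\right).$$

**Theorem 5 (The exact factor).** *Let $f\ge\max$, let $\mathcal M$ be $\mathcal M_f$ or $\mathcal M_f^\triangle$, and let $0\le\delta<\bar\Delta<1/2$. Let $\rho$ be the supremum of $C(M)/G_{\mathcal M}(M)$ over all $K$ and all $M\in\mathcal M$ with winner gaps in $(\delta,\bar\Delta)$. Then*
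$$\rho=\sup\Psi(a,g,b).$$
*Here the supremum is over $\delta<a\le b<\bar\Delta$ and $g>0$ with $f(a,g)\le b$. For $\mathcal M_f^\triangle$ we also require $b\le a+g$.*

**Corollary 6.**

*(i) In the model $\mathcal M_{\max}^\triangle$ of Yue et al., for $\bar\Delta\le0.4$,*
$$\rho=\Gamma(\bar\Delta):=\frac{d(\frac12-\bar\Delta,\frac12+\bar\Delta)}{2\,d(\frac12-\bar\Delta,\frac12)}.$$
*The function $\Gamma$ increases from $\Gamma(0+)=2$ to $\Gamma(0.4)<2.39$.*

*(ii) In $\mathcal M_{\max}$, if $\bar\Delta=\kappa\delta$ with $\kappa>1$ fixed and $\delta\to0$, then $\rho\to\max\{2,\ \kappa-1+1/\kappa\}$.*

*(iii) For the linear link, that is, $\mathcal M_f^\triangle$ with $f(u,v)=u+v$, we have $1\le\rho\le1/(1-4\bar\Delta^2)$.*

Table 1 collects these results. In particular, a lower bound of order $\sum_i\Delta_i^{-1}\log T$ holds at every matrix of the model of Yue et al. whose entries are bounded away from $0$ and $1$. It fails if either of their two assumptions is dropped.

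**Table 1.** The largest factor by which the constant of RMED can be improved, as $\bar\Delta\to0$ with $\delta=0$.

| Assumption | Alone | With the triangle inequality |
|---|---|---|
| Total order | $1$ (Komiyama et al.) | $\infty$ |
| Moderate transitivity | $1$ | $\infty$ |
| Relaxed transitivity, any $\gamma>1$ | $\infty$ | $\infty$ |
| Strong transitivity | $\infty$ | $2$ |
| $f(u,v)=u+v$ | $\infty$ | $1$ |

The entries are not monotone because a stronger assumption removes instances as well as alternatives.

## 4. Regret Analysis

This section proves Theorem 3(i) from two lemmas and then derives Theorem 5. The remaining proofs are in the appendix.

In both lemmas, $M$ and $\mathcal M$ are as in Theorem 3, and constants depend only on $\delta$ and $\bar\Delta$. Unless stated otherwise, arm indices range over $\{2,\dots,K\}$. By (1), every $|\Delta_{ik}|$ is at most $\bar\Delta$. Put $B=\varphi''(\bar\Delta)^2/4$.

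The first lemma finds prices of nearly the right total value that violate (5) only a little at each arm.

**Lemma 7.** *For every $\eta\in(0,1]$ there are prices $0\le y_i\le c_i$ such that*
$$\sum_iy_i\ge G_{\mathcal M}(M)-O(\eta K),\qquad \sum_{i\ne k}X_{ik}(y)_+\le\frac B\eta\quad\text{for every }k. \tag{6}$$

*Proof.* **First step (duality).** Let $\mathcal Q_i$ be the set of preference matrices with entries in $[\frac12-\bar\Delta,\frac12+\bar\Delta]$ such that $Q_{ik}\ge Q_{1k}$ for all $k\ne i$, including $k=1$. This set is compact and convex.

If $Q\in\mathcal M$ has winner $i$, clipping its entries to this interval gives a member of $\mathcal Q_i$ and increases no $d(M_e,Q_e)$. Hence $G_{\mathcal M}(M)\le G'$, where $G'$ is the value of (2) with $\mathrm{Alt}$ replaced by $\bigcup_i\mathcal Q_i$. We have $0<G'\le C(M)$, since $x_{1i}=1/\varphi(\Delta_i)$ is feasible.

Let $Z$ be the convex hull of the vectors $(d(M_e,Q_e))_e$ for $Q\in\bigcup_i\mathcal Q_i$. It is compact, so the minimax theorem gives
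$$\frac1{G'}=\max_{x\ge0,\ r\cdot x=1}\ \min_{\zeta\in Z}\,x\cdot\zeta=\min_{\zeta\in Z}\ \max_e\frac{\zeta_e}{r_e}.$$
Write a minimizer as a finite mixture, and average the matrices that belong to the same $\mathcal Q_i$. Since $d$ is convex in its second argument, we obtain $Q^i\in\mathcal Q_i$ and prices $y_i^\circ\ge0$ that satisfy the inequalities (3) and have $\sum_iy_i^\circ=G'$.

**Second step (discounting).** For $i\ne k$ put
$$s_{ik}=|\mu_{1k}-Q^i_{1k}|,\qquad t_{ik}=y_i^\circ s_{ik}^2.$$
Apply (3) to the pair $\{1,k\}$. Its $k$-th term gives $y_k^\circ\le c_k$, because $Q^k_{k1}\ge1/2$. Its other terms and Pinsker's inequality give
$$\sum_{i\ne k}t_{ik}\le1. \tag{7}$$

The convex function $d(\mu_{ik},\cdot)$ has slope $(\Delta_k-\Delta_{ik})\varphi''(\Delta_k)$ at $\mu_{1k}$. This slope lies in $[0,\sqrt{2Bd_{ik}}]$. Since $Q^i_{ik}\ge\mu_{1k}-s_{ik}$, for any $\lambda>0$ we get
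$$d(\mu_{ik},Q^i_{ik})\ge d_{ik}-\sqrt{2Bd_{ik}}\,s_{ik}\ge(1-\lambda)d_{ik}-\frac{Bs_{ik}^2}{2\lambda}. \tag{8}$$

Choose
$$\lambda_i=\eta\Big(1+\sum_{k\ne i}t_{ik}\Big),\qquad y_i=(1-\lambda_i)_+\,y_i^\circ.$$
By (7), $\sum_i\lambda_i\le2\eta K$. This proves the first part of (6).

Combining (8) with (3) for the pair $\{i,k\}$ gives
$$X_{ik}(y)\le\frac B2\Big(\frac{t_{ik}}{\lambda_i}+\frac{t_{ki}}{\lambda_k}\Big).$$
For fixed $k$, we have $\sum_it_{ik}/\lambda_i\le1/\eta$ by (7). We also have $\sum_it_{ki}/\lambda_k\le1/\eta$ by the definition of $\lambda_k$. This proves the second part. ∎

The second lemma removes the remaining violations. It rests on the following observation. In any violated pair, one of the two arms can be replaced by any lower-ranked arm of sufficiently high price, and the new pair is still violated. A single violation would therefore produce more than (6) allows.

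**Lemma 8.** *If $0\le y_i\le c_i$ and the second inequality of (6) holds, then*
$$L(M)\ge\sum_iy_i-O(\eta K+\eta^{-2}).$$

*Proof.* **First step (new prices).** Let $m=\lceil\eta^{-2}\rceil+1$, let $A>0$ be a constant chosen below, and put $p_i=y_i-A\Delta_i$.

For $i>K-m$, set $z_i=0$. For $i\le K-m$, let $q_i$ be the $m$-th largest of $p_{i+1},\dots,p_K$, and set
$$z_i=\big(y_i-(p_i-q_i)_+-A\eta\big)_+.$$

Adding $p_i$ to the list $p_{i+1},\dots,p_K$ raises the sum of its $m$ largest members by exactly $(p_i-q_i)_+$. The $p_i$ are bounded, so these increments sum to $O(m)$. Therefore
$$\sum_iz_i\ge\sum_iy_i-O(\eta K+\eta^{-2}).$$
Since $0\le z_i\le y_i$, it remains to show that $X_{ik}(z)\le0$ for every pair.

**Second step (choosing the arm to replace).** Suppose that $X_{ik}(z)>0$. Put $\ell_{ik}=\varphi'(\Delta_k)-\varphi'(\Delta_{ik})\ge0$, and name the two arms so that $z_i\ell_{ik}\ge z_k\ell_{ki}$.

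Convexity gives $d_{ik}\le(\Delta_k-\Delta_{ik})\ell_{ik}\le\ell_{ik}$, and likewise $d_{ki}\le\ell_{ki}$. Thus
$$\delta\le r_{ik}<2z_i\ell_{ik}.$$
It follows that $z_i>0$. As $z_i\le1/(4\delta)$, it also follows that $\ell_{ik}\ge2\delta^2$. Hence
$$d_{ik}\ge2\big(\ell_{ik}/\varphi''(\bar\Delta)\big)^2\ge\beta:=8\delta^4/\varphi''(\bar\Delta)^2.$$

Consider the convex function
$$V(g)=z_iD(g,\Delta_k)+z_kD(-g,\Delta_i).$$
We have $V(\Delta_{ik})>r_{ik}$ and $V'(\Delta_{ik})=-z_i\ell_{ik}+z_k\ell_{ki}\le0$. Therefore
$$V(g)>r_{ik}\qquad\text{for all } g\le\Delta_{ik}. \tag{9}$$

**Last step (many violations).** Since $z_i>0$, there are at least $m$ arms $j>i$ with $p_j\ge q_i$. Each satisfies
$$y_j\ge z_i+A(\Delta_j-\Delta_i+\eta).$$
At least $m-1$ of them differ from $k$. For these, (1) gives $\Delta_j\ge\Delta_i$ and $\Delta_{jk}\le\Delta_{ik}\le\Delta_k$. In particular, $d_{jk}\ge d_{ik}\ge\beta$.

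Let $B'$ be a Lipschitz constant of $a\mapsto zD(u,a)-a/2$ that is valid for all $|u|,|a|\le\bar\Delta$ and $0\le z\le1/(4\delta)$. Then
$$\begin{aligned}
X_{jk}(y)&\ge z_id_{jk}+z_kD(-\Delta_{jk},\Delta_j)-r_{jk}+A\beta(\Delta_j-\Delta_i+\eta)\\
&\ge V(\Delta_{jk})-r_{ik}+(A\beta-B')(\Delta_j-\Delta_i)+A\beta\eta.
\end{aligned}$$
Neither $\beta$ nor $B'$ depends on $A$, so we may take $A=\max\{B,B'\}/\beta$. By (9), $X_{jk}(y)>B\eta$ for at least $\eta^{-2}$ arms $j$. This contradicts (6). ∎

**Proof of Theorem 3(i).** The $d_{ik}$ are bounded and $r_e\ge\delta/2$, so a small constant price vector satisfies (5). Thus $L(M)=\Omega(K)$. Also $L(M)\le\sum_ic_i=O(K)$.

The lower bound is Theorem 2. Lemmas 7 and 8 give
$$G_{\mathcal M}(M)\le L(M)+O(\eta K+\eta^{-2}),$$
and we take $\eta=K^{-1/3}$. ∎

**Proof of Theorem 5.** Write $\Psi^*$ for the supremum of $\Psi$. Taking $g=b-a\to0$ shows that $\Psi^*\ge D(0,b)/\varphi(b)\ge1$, by Fact 9.

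For $1\succ i\succ k$, the triple $(\Delta_i,\Delta_{ik},\Delta_k)$ is admissible, and
$$c_id_{ik}+c_kd_{ki}=\Psi(\Delta_i,\Delta_{ik},\Delta_k)\,r_{ik}. \tag{10}$$
Thus $y_i=c_i/\Psi^*$ satisfies (5), and Theorem 2 gives $\rho\le\Psi^*$.

For the converse, fix an admissible triple. After increasing $b$ slightly if necessary, we may assume that $f(a,g)<b$ or $b=a+g$. In both cases $D_1=D(g,b)$ and $D_2=D(-g,a)$ are positive.

Below arm $1$, place a group $U$ of $\lceil nD_1\rceil$ arms and then a group $W$ of $\lceil nD_2\rceil$ arms. Use gap $a$ between $1$ and $U$, gap $g$ between $U$ and $W$, gap $b$ between $1$ and $W$, and gap $0$ within groups. Then add $(k-i)/n^2$ to every $\Delta_{ik}$ with $i<k$.

This perturbation makes the order strict and preserves $\Delta_{ij}+\Delta_{jk}-\Delta_{ik}$. Before the perturbation, each triple is either additive or satisfies the constraint from $f$ strictly. Hence the matrix belongs to $\mathcal M$ for large $n$.

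Putting weight $(1+o(1))/(nD_1D_2)$ on every pair in $U\times W$ is feasible for (4). Therefore
$$L(M)\le(1+o(1))\,n\,\frac{a+b}2,\qquad C(M)=(1+o(1))\,n\,\frac{a+b}2\,\Psi(a,g,b).$$
Theorem 3(i) gives $G_{\mathcal M}(M)\le L(M)+o(n)$, so $\rho\ge\Psi(a,g,b)$. ∎

## 5. Discussion

Among the models $\mathcal M_f$, the lower bound of Komiyama et al. holds exactly when $f(0,\cdot)=0$, that is, when a near tie transmits no information to other comparisons. Under strong transitivity it is replaced by the linear program (4). Three questions remain.

First, for fixed $K$ we have bounded the optimal coefficient but have not computed it. We do not know whether it can be computed in polynomial time under strong transitivity.

Second, the example for Theorem 3(iii) violates the triangle inequality. The remainder may be smaller than $K^{2/3}$ in the model of Yue et al.

Third, the algorithm in Appendix A serves only to show that the coefficients are attainable. A practical version of RMED that uses referees and has a good finite-time bound remains to be designed.

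## References

- N. Ailon, Z. Karnin, and T. Joachims. Reducing dueling bandits to cardinal bandits. *ICML*, 2014.
- V. Bengs, R. Busa-Fekete, A. El Mesaoudi-Paul, and E. Hüllermeier. Preference-based online learning with dueling bandits: A survey. *JMLR*, 2021.
- R. Combes, S. Magureanu, and A. Proutiere. Minimal exploration in structured stochastic bandits. *NeurIPS*, 2017.
- K. Dong and T. Ma. Asymptotic instance-optimal algorithms for interactive decision making. *ICLR*, 2023.
- M. Falahatgar, A. Jain, A. Orlitsky, V. Pichapati, and V. Ravindrakumar. The limits of maxing, ranking, and preference learning. *ICML*, 2018.
- A. Garivier, P. Ménard, and G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 2019.
- T. L. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization*, 1997.
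- R. Heckel, N. B. Shah, K. Ramchandran, and M. J. Wainwright. Active ranking from pairwise comparisons and when parametric assumptions do not help. *Annals of Statistics*, 2019.
- K. Jamieson, S. Katariya, A. Deshpande, and R. Nowak. Sparse dueling bandits. *AISTATS*, 2015.
- J. Komiyama, J. Honda, H. Kashima, and H. Nakagawa. Regret lower bound and optimal algorithm in dueling bandit problem. *COLT*, 2015.
- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.
- T. Lattimore and C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.
- E. M. Saad, V. Thuot, and N. Verzelen. The sampling complexity of Condorcet winner identification in dueling bandits. arXiv:2603.15189, 2026.
- E. M. Saad, N. Verzelen, and A. Carpentier. Active ranking of experts based on their performances in many tasks. *ICML*, 2023.
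- A. Saha and P. Gaillard. Versatile dueling bandits: Best-of-both-world analyses for online learning from preferences. arXiv:2202.06694, 2022.
- Y. Yue, J. Broder, R. Kleinberg, and T. Joachims. The K-armed dueling bandits problem. *Journal of Computer and System Sciences*, 2012.
- Y. Yue and T. Joachims. Beat the mean bandit. *ICML*, 2011.
- J. Zimmert and Y. Seldin. Factored bandits. *NeurIPS*, 2018.

## Appendix A. Proof of Proposition 1

**Lower bound.** Let $N_e(T)$ count the draws of $e$, and let $F$ be the event that $(1,1)$ is drawn at least $T/2$ times. For $Q\in\mathrm{Alt}$, strong consistency gives $\mathbb P_M(F)\to1$ and $\mathbb P_Q(F)=o(T^{a-1})$ for all $a>0$. By Fact 10,
$$\sum_e\mathbb E_M[N_e(T)]\,d(M_e,Q_e)\ge(1-o(1))\log T.$$

Take a sequence of horizons along which $\mathbb E[R(T)]/\log T$ tends to its lower limit, which we may assume is finite. Since every $r_e>0$, the vector $(\mathbb E[N_e(T)]/\log T)_e$ converges along a subsequence. Its limit is feasible for (2), which proves the bound.

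**Algorithm.** We follow the estimate, allocate and test scheme of Lattimore and Szepesvári (2017) and Dong and Ma (2023). Outcomes are stored. The empirical matrix "at counts $(n_e)$" uses the first $n_e$ outcomes of each pair, drawing new ones only when needed. Distances between matrices are in the maximum norm.

In epoch $s=1,2,\dots$, put $\varepsilon_s=s^{-1/8}$ and proceed as follows.

1. Form the empirical matrix $P^s$ at counts $\lceil\sqrt s\rceil$. If it has a winner $w$, let $x^s$ minimize $\sum_er_e(P^s)x_e$ subject to $0\le x_e\le s^{1/16}$ and
$$\sum_ex_e\,d(P_e,Q_e)\ge1+\varepsilon_s$$
for all $P$ within $2\varepsilon_s$ of $P^s$ and all $Q\in\mathcal M$ with winner other than $w$. If there is no winner or no feasible point, set $x^s=0$.
2. Form the empirical matrix $P$ at counts $n_e(s)=\lceil\sqrt s+\sum_{t\le s}x^t_e\rceil$. If it has a winner $w$, accept $w$ provided that $\sum_en_e(s)d(P_e,Q_e)\ge s+\sqrt s$ for all $Q\in\mathcal M$ with winner other than $w$.
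3. If no arm was accepted, accept the empirical winner at counts $s^2$, or any arm if there is none.
4. Compare the accepted arm with itself $\lceil\mathrm e^s\rceil$ times.

**Wrong acceptances.** If step 2 accepts a wrong arm, then $\sum_en_e(s)d(P_e,M_e)\ge s+\sqrt s$. The number of possible vectors of counts and wins is polynomial in $s$. By Fact 11, this event has probability at most $\mathrm{poly}(s)\,\mathrm e^{-s-\sqrt s}$.

Step 3 errs with probability $\mathrm e^{-\Omega(s^2)}$ by Hoeffding's inequality. So step 4 has bounded total expected regret.

**Exploration.** Let $\mathcal A_s$ be the event that, for every pair and every $n\ge s^{1/4}$, the mean of the first $n$ outcomes is within $n^{-1/4}$ of its expectation. Hoeffding's inequality gives $\mathbb P(\mathcal A_s^c)=O(s^{-4})$.

Write $G=G_{\mathcal M}(M)$. Fix $\eta>0$ and a feasible $x$ for (2) of cost at most $G+\eta$. With $H$ the binary entropy,
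$$d(p',q)\ge\lambda d(p,q)+\lambda H(p)-H(p'),\qquad\lambda=\min\Big\{\frac{p'}p,\frac{1-p'}{1-p}\Big\}.$$
Hence $\sum_ex_ed(P_e,Q_e)\ge1-o(1)$ as $P\to M$, uniformly over $Q\in\mathrm{Alt}$.

Suppose that $s$ is large and $\mathcal A_s$ holds. For each $t\in[\sqrt s,s]$, the matrix $P^t$ is within $\varepsilon_t$ of $M$. It therefore has winner $1$, and $(1+\eta)x$ is feasible in step 1 of epoch $t$. It follows that
$$\sum_er_ex^t_e\le(1+\eta)(G+\eta)+O(t^{-1/16}).$$
The epochs $t<\sqrt s$ contribute $O(s^{17/32})$ to the counts. Hence
$$\sum_er_en_e(s)\le(1+\eta)(G+\eta)s+o(s).$$

The matrix in step 2 is within $2\varepsilon_t$ of $P^t$ for each $t\in[\sqrt s,s]$. Its statistic is therefore at least $(s-\sqrt s)(1+\varepsilon_s)\ge s+\sqrt s$, and step 3 is skipped. The total expected cost of step 3 is thus $O(\sum_ss^2\cdot s^{-4})=O(1)$.

At most $\log T+1$ epochs begin by round $T$, and always $n_e(s)=O(s^2)$. We conclude that
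$$\mathbb E[R(T)]\le(1+\eta)(G+\eta)\log T+o(\log T).$$
Letting $\eta\to0$ completes the proof. ∎

## Appendix B. Remaining Parts of Theorem 3

### B.1 Proof of part (ii)

Let $x$ solve (4), and put $\theta=1/(1-4\bar\Delta^2)$. For distinct $i,k\ne1$, define
$$x'_{ik}=2\theta x_{ik},\qquad x'_{1k}=x_{1k}+2\theta\sum_{i\ne1,k}x_{ik}.$$
Since $r_{1i}+r_{1k}=r_{ik}$, this allocation costs at most $4\theta L(M)$.

Let $Q\in\mathcal M$ have winner $i\ne1$. The pair $\{1,i\}$ contributes at least $x_{1i}d_{i1}$ to the constraint in (2). For $k\ne1,i$ we have $Q_{ik}\ge Q_{1k}$, so Fact 9 gives
$$d(\mu_{ik},Q_{ik})+d(\mu_{1k},Q_{1k})\ge(\mu_{1k}-\mu_{ik})^2\ge\frac{d_{ik}}{2\theta}.$$
The pairs $\{i,k\}$ and $\{1,k\}$ thus contribute at least $x_{ik}d_{ik}$ together. Summing over $k$ shows that $x'$ is feasible for (2). ∎

### B.2 Proof of part (iii)

**The matrix.** Let $K=m^3+m+1$. Order the arms as
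$$U_0=\{1\}\succ U_1\succ\dots\succ U_m\succ k_1\succ\dots\succ k_m,$$
where $|U_j|=m^2$ for $j\ge1$ and each group is ordered internally.

Put $a=0.01$ and $b_l=\frac14+\frac l{20m}$ for $0\le l\le m$. An arm of $U_j$ beats $k_l$ with gap $b_l$ when $j<l$. Every other pair has gap $a$. Gaps do not decrease when a pair is widened in the order, so the matrix is strongly transitive.

Let $h(b)=(a+b)/(2D(a,b))$ for $b>a$. This function is strictly decreasing, because $(a+b)/(b-a)$ decreases and $D(a,b)/(b-a)$ increases. Pinsker's inequality gives $h(b_0)<2$.

In (4), use $k_j$ as the referee for the arms of $U_j$, and use arm $1$ for each $k_l$. This gives
$$L(M)\le m^2\sum_{j=1}^mh(b_j)+O(m).$$

**The alternatives.** For $j\ge1$, obtain $M^j$ by replacing every gap equal to $b_j$ with $b_{j-1}$. This is a nondecreasing map of the gaps, so $M^j$ is strongly transitive.

For $i\in U_j$, let $Q^i$ be the clone of $M^j$ at $i$, and give it the price $y_i=h(b_{j-1})$. The arms $k_l$ get price zero. We check (3) for each kind of pair.

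- **Pairs $\{i,k_l\}$ with $i\in U_j$ and $l\le j$.** Only $Q^i$ changes this pair. It changes the gap from $a$ to $b=\min\{b_l,b_{j-1}\}$. The left side of (3) is at most $h(b)D(a,b)=(a+b)/2\le r_{ik_l}$.
- **Pairs $\{i,k_l\}$ with $i\in U_j$ and $l>j\ge0$.** Only the $m^2$ alternatives of $U_l$ change this pair. The left side is at most $2m^2D(b_l,b_{l-1})\le1/64$, whereas the cost is at least $1/8$.
- **Pairs within $U_0\cup\dots\cup U_m$.** Only the alternative of the lower arm changes such a pair. The left side is at most $2D(-a,a)<0.002$, whereas the cost is at least $0.005$.
- **Pairs $\{k_l,k_{l'}\}$.** These are never changed.

Hence $G_{\mathcal M_{\max}}(M)\ge m^2\sum_{j=1}^mh(b_{j-1})$. Subtracting the bound on $L(M)$ yields
$$G_{\mathcal M_{\max}}(M)-L(M)\ge m^2\big(h(0.25)-h(0.3)\big)-O(m)=\Omega(K^{2/3}).\qquad∎$$

## Appendix C. Proof of Theorem 4

**Equality in (i).** Suppose that $f(0,\cdot)=0$, so that $f(\varepsilon,v)\le\varepsilon$. Move arm $i$ to the top by giving it gap $\varepsilon$ against each arm that beat it, leaving all other entries unchanged. Choose $\varepsilon$ smaller than every positive gap of $M$.

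Consider a triple $i\succ j\succ k$ in the new order. If $j$ originally beat $i$, the constraint requires a gap of at most $\varepsilon$ between $i$ and $k$, so it holds. Otherwise the triple is unchanged. Hence the new matrix lies in $\mathcal M_f$.

Let $Q^i$ be its limit as $\varepsilon\to0$, and let $y_i$ be the $i$-th summand of $C(M)$. Each pair is changed only by the alternative of its loser, so (3) holds. This gives $G_{\mathcal M_f}(M)\ge C(M)$. The alternatives here are those of Komiyama et al.; we have only checked that they stay in $\mathcal M_f$.

**The bound in (ii).** Here $f\ge\max$. Define
$$\Psi_0(a,g,b)=\frac1{a+b}\left(\frac{(b-g)^2}a+\frac{(a+g)^2}b\right).$$
For gaps at most $\bar\Delta$, Fact 9 gives
$$(1-4\bar\Delta^2)\Psi_0\le\Psi\le\frac{\Psi_0}{1-4\bar\Delta^2}. \tag{11}$$
The function $\Psi_0$ is convex in $g$, and
$$\Psi_0(a,0,b)=\frac ba-1+\frac ab,\qquad\Psi_0(a,b-a,b)=1,\qquad\Psi_0(a,b,b)=1+\frac ab. \tag{12}$$
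In $\mathcal M_f^\triangle$ we have $a\le b$ and $b-a\le g\le b$, so $\Psi_0\le2$. By (10), the prices $y_i=(1-4\bar\Delta^2)c_i/2$ satisfy (5). Theorem 2 gives the claim.

**The unbounded cases.** Choose $b,g\in(0,1/2)$ as follows.

- In (i), take $b$ with $f(0,b)>0$, and then $g<f(0,b)$. In particular, $g<b$.
- In (ii), take $g$ with $f(0,g)<g$, and then $b\in(f(0,g),g)$.

In both cases $f(a,g)\le b$ for all small $a>0$. In case (ii) we also have $b\le a+g$.

Fix a small $\xi>0$. Define $M_a$ by $\Delta_{12}=a$ and, for $k\ge3$ and $l>k$,
$$\Delta_{1k}=b+(k-3)\xi,\qquad\Delta_{2k}=g+(k-3)\xi,\qquad\Delta_{kl}=(l-k)\xi.$$
The triples $(1,2,k)$ satisfy the constraints because $f$ is $1$-Lipschitz. All other triples are additive. Hence $M_a$ belongs to the model for small $a>0$.

Let $Q$ be a matrix of the model close to $M_0$ whose winner is not arm $1$. In $Q$, arms $1$ and $2$ beat all the others, so $2\succ1\succ3$. The gaps of the pairs $(2,1)$, $(1,3)$ and $(2,3)$ are close to $0$, $b$ and $g$, respectively.

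In (i), this violates transitivity because $g<f(0,b)$. In (ii), it violates the triangle inequality because $g>b$. So no such $Q$ exists.

Thus there is $\tau>0$ such that, for all small $a$, every alternative is at distance at least $\tau$ from $M_a$. By Pinsker's inequality, $x_e=1/(2\tau^2)$ is feasible for (2), and the optimal coefficient stays bounded. On the other hand, only arm $1$ beats arm $2$, so
$$C(M_a)\ge\frac a{2\varphi(a)}\to\infty\qquad(a\to0).\qquad∎$$

The violated triple contains the winner of $Q$. The example therefore also covers the formulation of Yue and Joachims (2011), which constrains only the triples containing the winner.

## Appendix D. Proof of Corollary 6

Parts (ii) and (iii) follow from Theorem 5, (11) and (12). In (ii), $g$ ranges over $(0,b]$ and $b/a$ over $[1,\kappa)$. In (iii), $g=b-a$.

For (i), note that $\Gamma(b)=b\varphi'(b)/\varphi(b)$ and $\Psi(b,b,b)=\Gamma(b)$. By Fact 9, $\Gamma$ is increasing and at least $2$. It suffices to prove $\Psi(a,g,b)\le\Gamma(b)$ for $0<a\le b\le0.4$ and $b-a\le g\le b$. Since $\Psi$ is convex in $g$, we check the two endpoints.

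**Case $g=b$.** The ratio $D(-b,a)/(a+b)$ increases with $a$. Therefore
$$\Psi(a,b,b)=\frac{b\,D(-b,a)}{(a+b)\varphi(b)}\le\frac{D(-b,b)}{2\varphi(b)}=\Gamma(b).$$

**Case $g=b-a$.** The function
$$a\mapsto D(a-b,a)=\int_0^bs\,\varphi''(a-b+s)\,ds$$
is convex, because $\varphi''$ is convex. It equals $\varphi(b)$ at $a=0$ and $(\Gamma(b)-1)\varphi(b)$ at $a=b$. Hence
$$\frac{b\,D(a-b,a)}{\varphi(b)}\le b+a(\Gamma(b)-2).$$
Fact 9 also gives $D(b-a,b)/\varphi(a)\le1/(1-4b^2)\le3$. Adding the two terms of $\Psi$,
$$(a+b)\Psi(a,b-a,b)\le a\Gamma(b)+a+b\le(a+b)\Gamma(b),$$
where the last step uses $a+b\le2b\le b\Gamma(b)$. ∎

## Appendix E. Facts

**Fact 9 (Bernoulli divergence).** The function $\varphi$ is even, $\varphi''(u)=4/(1-4u^2)$, and
$$D(u,v)=\varphi(u)-\varphi(v)-(u-v)\varphi'(v)=\int_u^v(t-u)\varphi''(t)\,dt.$$
For $|u|,|v|\le\bar\Delta<1/2$, it follows that
$$2(u-v)^2\le D(u,v)\le\frac{2(u-v)^2}{1-4\bar\Delta^2}.$$
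The left inequality is Pinsker's. The function $D$ is convex in each argument, so $D(u,v)/(v-u)$ increases with $v>u$.

Finally, $\varphi(u)=2u^2+\cdots$ is a power series in $u^2$ with positive coefficients. Hence $u\varphi'(u)/\varphi(u)$ increases from $2$ on $(0,1/2)$, and $D(0,u)=u\varphi'(u)-\varphi(u)\ge\varphi(u)$.

**Fact 10 (Change of measure; Garivier et al., 2019, inequality (6)).** For any algorithm and any event $F$ determined by the first $T$ rounds,
$$\sum_e\mathbb E_M[N_e(T)]\,d(M_e,Q_e)\ge d\big(\mathbb P_M(F),\mathbb P_Q(F)\big)\ge\mathbb P_M(F)\log\frac1{\mathbb P_Q(F)}-\log2.$$

**Fact 11 (Method of types).** The probability that $n$ independent Bernoulli variables with mean $\mu$ have empirical mean exactly $p$ is at most $\exp(-n\,d(p,\mu))$.
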